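# Learning DNF from the Statistics of Short Conjunctions, without Boosting

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learner in Valiant's PAC model [22] receives examples $(x,f(x))$ of an unknown concept $f$, where $x$ follows an arbitrary and unknown distribution over $X=\{0,1\}^n$. It must produce a hypothesis $h$ whose error $\mathrm{err}(h)$, the probability of mislabelling a fresh example, is at most $\varepsilon$. We study the case that $f$ is an $s$-term DNF formula, that is, a disjunction of at most $s$ conjunctions of literals. The size of a conjunction is the number of its variables, and the terms of $f$ may have any size.

Tarui and Tsukiji [21] deduced from the approximate inclusion-exclusion formula of Linial and Nisan [16] that, under every distribution, $f$ is correlated with some conjunction of size $O(\sqrt n\log s)$. Searching for that conjunction and boosting its accuracy learns polynomial-size DNF in time $2^{\tilde O(\sqrt n)}$.¹ Klivans and Servedio [15] later obtained time $2^{\tilde O(n^{1/3})}$.

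The weak learner of [21] needs only the probabilities of short conjunctions. The booster needs much more, because it reweights each example by all the hypotheses found so far, and together these may read every variable. We ask whether this is necessary. Suppose that we are given, once and for all, the probability of every conjunction of size at most $k$ jointly with each label. Call this list the *table of order $k$*. *Does a table of order far below $n$ already determine an accurate hypothesis for DNF?*

Earlier work answers this for special formulae. Order $w$ is enough if all terms have size at most $w$ [22, 14], and order $s$ is always enough [17]. An $s$-term DNF formula is also approximated pointwise by a polynomial of degree $\tilde O(\sqrt n\,s^{1/4})$ [6, 5], so a table of that order reveals the error of every candidate formula. For $n^2$ terms of unrestricted size, all these bounds are trivial.

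For general formulae the known results are discouraging. Sherstov [19] found polynomial-size DNF formulae of approximate degree $\Omega(n^{1-\theta})$ for every $\theta>0$, so a table of smaller order cannot even roughly evaluate a given candidate. Our question belongs to the restricted-focus-of-attention model of Ben-David and Dichterman [2]. In that model Birkendorf et al. [3] proved that weak learning does not imply strong learning. They also proved that learning decision lists, a subclass of DNF, to arbitrary accuracy requires seeing about half of the variables.

Nevertheless, the answer is yes. On the positive side we prove the following two theorems.

**Theorem 1.1.** Let $n\ge2$, $s\ge1$ and $0<\varepsilon\le1/2$, and suppose that $m=\log(ns/\varepsilon)\le n$. There are
$$k=O\Big(n^{3/4}\big(m\log(2n/m)\big)^{1/4}\Big),\qquad \tau=n^{-O(k)},$$
and a randomized $n^{O(k)}$-time algorithm with the following property. Given, within additive error $\tau$, the table of order $k$ of any joint distribution over $X\times\{0,1\}$, it outputs with probability at least $1-2^{-n}$ a DNF formula $h$ such that
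$$\mathrm{err}(h)\le \mathrm{err}(f)+\varepsilon$$
for every $s$-term DNF formula $f$ that accepts no negative example. In particular, $\mathrm{err}(h)\le\varepsilon$ if the examples are labelled by an $s$-term DNF formula.

**Theorem 1.2.** Let $s$ and $1/\varepsilon$ be polynomial in $n$. Then $s$-term DNF is learnable under every distribution in time $2^{O(n^{3/4}(\log n)^{3/2})}$ by each of the following:

1. an algorithm that asks a single, non-adaptive batch of statistical queries;
2. an algorithm that sees only $O(n^{3/4}\sqrt{\log n})$ variables of each example;
3. a non-interactive locally private protocol, for any fixed privacy parameter.

We know of no earlier $2^{o(n)}$-time learner for this class in the first or the third model, and of no earlier $o(n)$ bound in the second. In the first and the third model, cost $2^{n^{\Omega(1)}}$ is unavoidable already for decision lists [8]. See [7, 10] for further results on these two models.

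On the negative side, let $\kappa(n,s,\varepsilon)$ be the least order for which exact tables suffice to learn $s$-term DNF within error $\varepsilon$, with no limit on time.

**Theorem 1.3.** For $n\ge200$, $s\ge n^2$ and $0<\varepsilon\le1/9$,
$$\kappa(n,s,\varepsilon)=\Omega\Big(\min\big\{n,\sqrt{n\log(s/\varepsilon)}\big\}\Big).$$

Together, the two bounds determine exactly when tables of sublinear order suffice.

**Corollary 1.4.** Let $s=s(n)\ge n^2$ and $\varepsilon=\varepsilon(n)\le1/9$. Then $\kappa(n,s,\varepsilon)=o(n)$ if and only if $s/\varepsilon=2^{o(n)}$.

For polynomial $s$ and $1/\varepsilon$ in this range, they place $\kappa$ between $\Omega(\sqrt{n\log n})$ and $O(n^{3/4}\sqrt{\log n})$. We do not determine the exact exponent.

Our algorithm escapes Sherstov's bound because it never evaluates a DNF formula. From the positive half of the table it builds a *dictionary* of $2^{\tilde O(\sqrt n)}$ long conjunctions, such that every conjunction is almost filled by the dictionary members that it contains. It then outputs the disjunction of all members that have almost no negative examples. This needs probabilities within error $2^{-\tilde O(\sqrt n)}$, which approximate inclusion-exclusion supplies at order $\tilde O(n^{3/4})$.

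The dictionary adapts the protocol of Babai, Frankl and Simon [1] for set disjointness under product distributions. Diakonikolas, Kane and Ren [9] use the same step of discarding coordinates to learn disjunctions agnostically from whole examples. Our observations are that the entire protocol tree can be grown from the table, and that it removes the need for interaction. The final selection is Valiant's elimination rule [22].

¹ Logarithms are to base 2, and $\tilde O$ hides factors polylogarithmic in $n$.

## 2. Learning Frameworks

Let $Y=\{0,1\}$ and fix a joint distribution of $(x,y)$ over $X\times Y$. For a real function $g$ on $X$ put
$$P(g)=\mathrm E[g(x)\,y],\qquad N(g)=\mathrm E[g(x)(1-y)].$$
Thus $P$ and $N$ are measures on $X$ of total mass at most 1, and a Boolean hypothesis has $\mathrm{err}(h)=N(h)+P(\bar h)$.

The distribution is *consistent* with $f$ if $\mathrm{err}(f)=0$. Theorem 1.1 assumes only that $N(f)=0$, so any amount of positive noise may lie outside $f$. This is the setting of reliable learning [12], and it is also the kind of noise used in the lower bound of [21].

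We identify a conjunction with its set of literals. The empty conjunction is the constant 1.

**Definition 2.1.** A *table of order $k$ and tolerance $\tau$* lists, for every conjunction $C$ of size at most $k$, a number within $\tau$ of $P(C)$ and a number within $\tau$ of $N(C)$. It is *exact* if $\tau=0$.

The exact table carries the same information as the distributions of $(x_S,y)$ for all sets $S$ of at most $k$ variables.

**Definition 2.2.** $\kappa(n,s,\varepsilon)$ is the least $k$ for which some randomized procedure does the following. Given the exact table of order $k$ of any distribution consistent with an $s$-term DNF formula, it outputs $h$ with $\mathrm{err}(h)\le\varepsilon$ with probability at least $2/3$.

The three models of Theorem 1.2 are as follows.

- A *statistical query* [14] asks for the probability of a predicate of $(x,y)$ within a stated tolerance. Queries are *non-adaptive* if all are fixed before any is answered.
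- A learner with *focus of attention $k$* [2] names $k$ variables before each example is drawn, and then sees only their values and the label.
- In a *non-interactive $\rho$-locally private* protocol [13], each example is held by a separate user, who sends one randomized message by a rule fixed in advance. Changing the example may change the probability of any message by a factor of at most $e^\rho$.

**Lemma 2.3.** Let $k\ge1$ and $0<\rho\le1$. In each of the three models, a table of order $k$ and tolerance $\tau>0$ can be obtained with probability at least $1-2^{-n}$, in time polynomial in $n^k$, $1/\tau$ and $1/\rho$.

**Proof.** The table has $Q\le2(2n+1)^k$ entries, each the probability of a fixed predicate of $y$ and at most $k$ variables. In the first model we ask for them directly. In the second we estimate each from $O(\tau^{-2}(n+\log Q))$ fresh examples and apply Hoeffding's inequality.

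In the third model each user is assigned one predicate. The user reports its value truthfully with probability $e^\rho/(1+e^\rho)$ and falsely otherwise. Removing this known bias costs a factor $O(\rho^{-2})$ in the number of examples. □

## 3. Approximating Inclusion-Exclusion Formulae

We need approximate inclusion-exclusion with exponentially small error. In that range the bound of [16] was improved by Kahn, Linial and Samorodnitsky [11], and the optimal form is the following.

**Theorem 3.1.** (Buhrman, Cleve, de Wolf and Zalka [4]) There is a constant $c_1\ge1$ such that for all $n\ge1$ and $0<\zeta\le1/2$ some real polynomial $p$ of degree at most $\min\{n,c_1\sqrt{n\log(1/\zeta)}\}$ satisfies
$$|p(0)-1|\le\zeta\qquad\text{and}\qquad |p(j)|\le\zeta\quad(j=1,\dots,n).$$

It lets us read the probability of any long conjunction from a table.

**Lemma 3.2.** Let $0<\xi\le1/2$ and put
$$k=\min\Big\{n,\big\lceil c_1\sqrt{n\log(2/\xi)}\,\big\rceil\Big\},\qquad \tau=\frac{\xi}{4(2n+2)^k}.\tag{1}$$
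From a table of order $k$ and tolerance $\tau$, one can compute $P(C)$ and $N(C)$ within error $\xi$ for any given conjunction $C$. The computation is deterministic and takes time polynomial in $n^k$ and $\log(1/\xi)$.

**Proof.** If $C$ is unsatisfiable, both values are 0. Otherwise $C$ has at most $n$ literals. Let $z(x)$ be the number of them that are false at $x$.

Take $p$ from Theorem 3.1 with $\zeta=\xi/2$, and write $p(z)=\sum_{j\le k}\alpha_j\binom zj$. Suitable coefficients can be found by linear programming. Since $\alpha_j=\sum_{i\le j}(-1)^{j-i}\binom ji p(i)$, we have $|\alpha_j|\le2^{k+1}$.

For $S\subseteq C$, let $C_S$ be the conjunction saying that all literals of $S$ are false. Then for every $x$,
$$\Big|\,C(x)-\sum_{S\subseteq C,\ |S|\le k}\alpha_{|S|}\,C_S(x)\Big|=|C(x)-p(z(x))|\le\xi/2 .$$
Integrate against $P$ or $N$, and replace each $P(C_S)$ or $N(C_S)$ by its table entry. There are at most $(n+1)^k$ sets $S$, so the replacement adds an error of at most $2^{k+1}(n+1)^k\tau=\xi/2$. □

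For the lower bound we need measures that short conjunctions cannot detect. For a signed measure $\psi$ on a Boolean cube, write $\psi(g)=\sum_x\psi(x)g(x)$ and $\|\psi\|=\sum_x|\psi(x)|$.

**Definition 3.3.** A signed measure $\psi$ is *$d$-null* if $\psi(g)=0$ for every polynomial $g$ of degree less than $d$.

Every signed measure is 0-null. If $\psi$ is $d$-null and $\psi'$ is $d'$-null, then $\psi\otimes\psi'$ is $(d+d')$-null, as one checks on monomials.

The next lemma is an explicit form of the lower bound of [16]. Its proof follows Špalek [20].

**Lemma 3.4.** Let $d\ge1$ and $w=40d^2$, and let $\iota$ be the unit mass at $1^w$. There are nonnegative measures $a,b$ on $\{0,1\}^w\setminus\{1^w\}$ with $\|b\|\le1/10$ and $\|a\|=1+\|b\|$ such that $\psi=\iota+b-a$ is $d$-null.

**Proof.** Let $J=\{0,1\}\cup\{40j^2:1\le j\le d\}$. For $t\in J$ put
$$\omega(t)=\frac{\prod_{t'\in J\setminus\{0\}}(-t')}{\prod_{t'\in J\setminus\{t\}}(t-t')}.$$
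The sum $\sum_t\omega(t)p(t)$ is a multiple of a divided difference of $p$ on $d+2$ points, so it vanishes when $\deg p\le d$. Direct calculation gives $\omega(0)=1$, $\omega(1)<0$ and
$$|\omega(40j^2)|=\frac1{40j^2-1}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{39j^2}.$$

Define $\psi$ by spreading $\omega(t)$ evenly over the points with exactly $t$ zeros. The average of a polynomial $g$ over those points is a polynomial in $t$ of degree at most $\deg g$. Hence $\psi$ is $d$-null.

Let $a$ be the negative part of $\psi$ and $\iota+b$ its positive part. Then $\|b\|\le\frac2{39}\cdot\frac{\pi^2}6<\frac1{10}$. Since $\psi$ has total mass zero, $\|a\|=1+\|b\|$. □

## 4. Learnability of DNF from Tables

One would like to output the disjunction of all conjunctions that appear to have no negative examples. But there are $3^n$ satisfiable conjunctions, and their small errors may add up. We therefore first replace them by a much smaller family, which depends on $P$ but not otherwise on the target.

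**Definition 4.1.** A family $\mathcal C$ of conjunctions is a *$\beta$-dictionary* for $P$ if, for every conjunction $T$,
$$P\big(\{x:\ T(x)=1,\ \text{and no } C\in\mathcal C\text{ that implies }T\text{ has }C(x)=1\}\big)\le\beta .$$

**Lemma 4.2.** Let $0<\beta\le1/2$, let $r$ be an integer with $1\le r\le n$, and put
$$M=\sum_{j\le r}\binom{2n}j,\qquad L=\Big\lceil\frac{8n}\beta\Big\rceil,\qquad t=\Big\lfloor\frac{2n}r\Big\rfloor,\qquad H=2ML^t .$$
Suppose that fixed estimates $\hat P(C)$ within $\xi\le\beta/(4M)$ of $P(C)$ are available for all conjunctions $C$. There is a randomized algorithm that reads at most $H$ of them and outputs at most $H$ conjunctions, which form a $\beta$-dictionary for $P$ with probability at least $1-2^{-n}$. It runs in time polynomial in $H$ and $\log(1/\xi)$.

**Proof.** Fix an order of the $2n$ literals. For a set $U$ of literals, let $F_U(x)$ be the set of those members of $U$ that are false at $x$. We use two kinds of events.

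- For $B\subseteq U$ with $|B|<r$, the event $C_{U,B}$ says that $F_U(x)=B$.
- For $A\subseteq U$ with $|A|=r$, the event $E_{U,A}$ says that $|F_U(x)|\ge r$ and that the first $r$ members of $F_U(x)$ form $A$.

Both are conjunctions, possibly unsatisfiable. The first requires the literals of $B$ to be false and those of $U\setminus B$ to be true. The second requires the literals of $A$ to be false, and those literals of $U\setminus A$ that precede the last member of $A$ to be true. For fixed $U$ there are at most $M$ such events in all, and they partition $X$.

We grow a random tree whose nodes are labelled by sets of literals. The root is labelled by all $2n$ literals. At a node labelled $U$, put
$$q_U(A)=\max\{0,\hat P(E_{U,A})-\xi\}\qquad(A\subseteq U,\ |A|=r).$$
Then
$$P(E_{U,A})-2\xi\le q_U(A)\le P(E_{U,A}),\tag{2}$$
and so $\sum_Aq_U(A)\le1$. Make $L$ independent trials, each of which picks $A$ with probability $q_U(A)$ and picks nothing with the remaining probability. A trial that picks $A$ creates a child labelled $U\setminus A$.

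Each step removes $r$ literals. So the tree has depth at most $t$ and at most $2L^t$ nodes. The output $\mathcal C$ consists of all the conjunctions $C_{U,B}$ at all the nodes. The bounds on size, number of estimates and time follow.

Now fix a satisfiable conjunction $T$. Call a node $U$ *admissible* if $T\subseteq U$. Call it *final* if it is admissible and
$$P\big(\{x:\ T(x)=1,\ |F_U(x)|\ge r\}\big)\le\beta.\tag{3}$$

If the tree has a final node $U$, then Definition 4.1 holds for $T$. Indeed, suppose that $T(x)=1$ and that $B=F_U(x)$ has fewer than $r$ members. The literals of $T$ are true at $x$, so $T\subseteq U\setminus B$. Hence $C_{U,B}$ implies $T$, and it accepts $x$. By (3), the other points of $T$ have mass at most $\beta$.

It remains to find a final node. Let $U$ be admissible but not final. A point that satisfies both $T$ and $E_{U,A}$ forces $A\cap T=\emptyset$. So the failure of (3), together with (2), gives
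$$\sum_{A:\,A\cap T=\emptyset}q_U(A)>\beta-2\xi M\ge\beta/2 .$$
Every such $A$ creates an admissible child. Thus $U$ has no admissible child with probability at most $e^{-\beta L/2}\le e^{-4n}$.

Start at the root, which is admissible, and keep moving to the first admissible child until a final node is reached. The trials at each visited node are fresh. An admissible node at depth $t$ is final, because it has fewer than $r$ literals. Hence the walk fails with probability at most $te^{-4n}\le2ne^{-4n}$. Summing over the $3^n$ satisfiable conjunctions bounds the total failure probability by
$$3^n\cdot2n\,e^{-4n}\le(6e^{-4})^n\le2^{-n}.$$
□

**Proof of Theorem 1.1.** Put $\lambda=\log(2n/m)$ and $K=\sqrt{nm\lambda}$. Since $\log(2n)\le m\le n$, we have $1\le\lambda\le m\le K=O(n)$. We use Lemma 4.2 with
$$\beta=\frac\varepsilon{2s},\qquad r=\Big\lceil\sqrt{nm/\lambda}\,\Big\rceil\le n,\qquad \xi=\frac\varepsilon{4H}.$$
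The requirement $\xi\le\beta/(4M)$ holds because $H\ge2ML\ge2Ms$.

We first bound the parameters. We have $n/r\le\sqrt{n\lambda/m}\le2^\lambda$, and therefore
$$\log M\le r\log(2en/r)=O(r\lambda)=O(K).$$
Also $\log L=O(m)$, so $t\log L=O(m\sqrt{n\lambda/m})=O(K)$. It follows that $\log H=O(K)$ and $\log(2/\xi)=O(K)$. Define $k$ and $\tau$ by (1). Then
$$k=O(\sqrt{nK})=O\big(n^{3/4}(m\lambda)^{1/4}\big).$$
Since $\log(2/\xi)=O(n)$, (1) also gives $\log H\le\log(2/\xi)=O(k)$. Hence $\tau=n^{-O(k)}$.

By Lemma 3.2, the table provides estimates $\hat P(C)$ and $\hat N(C)$ within $\xi$ for every conjunction $C$. The algorithm builds $\mathcal C$ by Lemma 4.2 and outputs
$$h=\bigvee\{C\in\mathcal C:\ \hat N(C)\le\xi\}.$$
This takes time $n^{O(k)}$. Every term $C$ of $h$ has $N(C)\le2\xi$, so
$$N(h)\le2\xi H=\varepsilon/2.\tag{4}$$

With probability at least $1-2^{-n}$, the family $\mathcal C$ is a $\beta$-dictionary. Assume that it is, and let $f$ be any $s$-term DNF formula with $N(f)=0$. A member $C$ of $\mathcal C$ that implies a term of $f$ has $N(C)=0$, so it is a term of $h$. Applying Definition 4.1 to each term of $f$ gives
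$$P(f\wedge\bar h)\le s\beta=\varepsilon/2.\tag{5}$$
From (4) and (5),
$$\mathrm{err}(h)=N(h)+P(\bar h)\le N(h)+P(f\wedge\bar h)+P(\bar f)\le\varepsilon+\mathrm{err}(f).$$
□ Theorem 1.1

When $s$ and $1/\varepsilon$ are polynomial in $n$, we have $m=O(\log n)$ and $k=O(n^{3/4}\sqrt{\log n})$. Theorem 1.2 then follows from Lemma 2.3.

White noise is easily removed from a table.

**Corollary 4.3.** Suppose that each label is flipped independently with a known probability $\eta<1/2$. Then Theorem 1.2 still holds, with the running time multiplied by a polynomial in $(1-2\eta)^{-1}$.

**Proof.** The observed measures are $P'=(1-\eta)P+\eta N$ and $N'=\eta P+(1-\eta)N$. Solving for $P$ and $N$ turns an observed table of tolerance $(1-2\eta)\tau$ into a noise-free table of tolerance $\tau$. □

The exponent $3/4$ cannot be lowered just by finding smaller dictionaries.

**Proposition 4.4.** Let $n\ge4$ be a square, and let $P$ make each variable 0 independently with probability $1/\sqrt n$. Every $(1/8)$-dictionary for $P$ has at least $e^{\sqrt n}/8$ members.

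**Proof.** Let $T$ be the conjunction of a uniformly random set of $\sqrt n$ positive literals. Then $P(T)\ge1/4$, so the members that imply $T$ must have total mass at least $1/8$.

A satisfiable member with $\gamma n$ positive literals has mass at most $e^{-\gamma\sqrt n}$, and it implies $T$ with probability at most $\gamma^{\sqrt n}$. Its expected contribution is therefore at most $(\gamma e^{-\gamma})^{\sqrt n}\le e^{-\sqrt n}$. □

## 5. Unlearnability of DNF from Smaller Tables

We construct two noise-free problems that have the same table but give opposite labels on a common region. One block of variables hides the positive examples and another hides the negative ones. Related pairs of indistinguishable problems appear in [3, 7].

**Lemma 5.1.** Let $k\ge1$ and $n\ge2v+1$, and let $\Phi\ne0$ be a $k$-null signed measure on $\{0,1\}^v$. Let $g$ and $g'$ be DNF formulae with at most $s$ terms in total. Suppose that on the support of $\Phi$ we have $g'=1-g$, and $\Phi>0$ wherever $g=1$. If
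$$0<\varepsilon<\frac{\Phi(g)}{2\|\Phi\|},$$
then $\kappa(n,s,\varepsilon)\ge k$.

**Proof.** Let $\mu_1$ and $\mu_0$ be the positive and the negative part of $2\Phi/\|\Phi\|$. They are probability distributions, and they agree on every set of fewer than $k$ variables. We have $\mu_0(g)=0$, while $\gamma=\mu_1(g)=2\Phi(g)/\|\Phi\|$ exceeds $4\varepsilon$. Let $\nu$ be $\mu_1$ conditioned on $g=1$, so that $\mu_1\ge\gamma\nu$ pointwise.

Write an instance as $(u,u',z)$ with $u,u'\in\{0,1\}^v$ and $z\in\{0,1\}$, setting any remaining variables to 0. For $\sigma\in\{0,1\}$ put
$$f_\sigma(u,u',z)=g'(u)\vee\big(g(u')\wedge[z=\sigma]\big).$$
This is a DNF formula with at most $s$ terms. To define the distribution $D_\sigma$, choose $y$ and $z$ uniformly and independently, and draw $(u,u')$ as follows.

| | $z=\sigma$ | $z\ne\sigma$ |
|---|---|---|
| $y=1$ | $\mu_1\otimes\nu$ | $\mu_0\otimes\nu$ |
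| $y=0$ | $\nu\otimes\mu_0$ | $\nu\otimes\mu_1$ |

In the first row, $g(u')=1$ always, and $g'(u)=1$ when $z\neq\sigma$. In the second row, $g'(u)=0$ always, and $g(u')=0$ when $z=\sigma$. So $D_\sigma$ is consistent with $f_\sigma$.

For fixed $y$ and $z$, changing $\sigma$ only exchanges $\mu_0$ with $\mu_1$. Hence $D_0$ and $D_1$ have the same exact table of order $k-1$.

Finally, $D_\sigma$ gives the instance $(u,u',z)$ with label $[z=\sigma]$ a probability of at least $\frac\gamma4\nu(u)\nu(u')$. These labels are opposite for $\sigma=0$ and $\sigma=1$. Summing over $u$, $u'$ and both values of $z$, every hypothesis $h$ satisfies
$$\mathrm{err}_{D_0}(h)+\mathrm{err}_{D_1}(h)\ge\gamma/2>2\varepsilon .$$
A procedure that sees only the common table therefore cannot succeed with probability $2/3$ on both distributions. □

**Proof of Theorem 1.3.** Put
$$\ell=\Big\lfloor\min\Big\{\frac{\log(s/\varepsilon)}6,\frac n{200}\Big\}\Big\rfloor,\qquad d=\Big\lfloor\sqrt{\frac n{200\ell}}\Big\rfloor,\qquad w=40d^2 .$$
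Then $\ell\ge1$, $d\ge1$ and $4\ell w+1\le n$. Since $\ell d=\Omega(\sqrt{n\ell})$, it suffices to prove $\kappa(n,s,\varepsilon)\ge\ell d/2$. Take $\psi=\iota+b-a$ from Lemma 3.4. At least one of $\log(1/\varepsilon)$ and $\log s$ is at least $3\ell$.

*Case 1: $\varepsilon\le8^{-\ell}$.* Let $v=\ell w$ and $\Phi=\psi^{\otimes\ell}$, which is $\ell d$-null. Let $g$ be the conjunction of all $v$ variables, and let $g'$ be the disjunction of their negations. These have $v+1\le s$ terms in total. We have $\Phi(g)=1$ and $\|\Phi\|\le(2.2)^\ell$, so
$$\frac{\Phi(g)}{2\|\Phi\|}\ge(4.4)^{-\ell}>\varepsilon.$$
Lemma 5.1 gives $\kappa(n,s,\varepsilon)\ge\ell d$.

*Case 2: $s\ge8^\ell$.* Let $v=2\ell w$, and divide the variables into $\ell$ blocks, each made of two halves of $w$ variables. Call an assignment to a block *left* if only its first half is $1^w$, *right* if only its second half is $1^w$, and *void* if neither is. On one block put
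$$\phi_0=\iota\otimes a-a\otimes\iota,\qquad \phi_1=b\otimes a-a\otimes b,\qquad \phi=\phi_0+\phi_1=\psi\otimes a-a\otimes\psi .$$
The measure $\phi$ is $d$-null. The positive part of $\phi_0$ is supported on left assignments and its negative part on right assignments, while $\phi_1$ is supported on void assignments. Moreover,
$$\|\phi_1\|\le0.1\,\|\phi_0\|,\qquad\|\phi\|\le1.1\,\|\phi_0\|.\tag{6}$$

We now truncate a tensor power, in the spirit of Sherstov's direct product argument [18]. Expand $\phi_0^{\otimes\ell}=(\phi-\phi_1)^{\otimes\ell}$ into $2^\ell$ signed products. Let $\Phi$ be the sum of those with at least $\ell/2$ factors $\phi$, and let $R$ be the sum of the others. Then $\Phi$ is $\lceil\ell/2\rceil d$-null, and
$$\Phi=\phi_0^{\otimes\ell}-R .$$
Each product in $R$ has more than $\ell/2$ factors $\phi_1$. So every point in the support of $R$ has a void block, and (6) gives
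$$\|R\|\le2^\ell(0.11)^{\ell/2}\|\phi_0\|^\ell\le\|\phi_0\|^\ell .\tag{7}$$

There are $2^\ell$ ways to choose one half from each block, and each gives a term saying that all the chosen halves are $1^w$. Let $g$ be the disjunction of the terms that choose an even number of second halves. Let $g'$ be the disjunction of the other such terms, together with all terms $\bar x_i\wedge\bar x_j$ in which $x_i$ and $x_j$ lie in different halves of one block. The total number of terms is
$$2^\ell+\ell w^2\le s^{1/3}+n^2/16\le s .$$

On the support of $\Phi$, every block is left, right or void. There, $g=1$ exactly when no block is void and the number of right blocks is even, and $g'=1$ exactly in the remaining cases. At a point of the support with $g=1$ we thus have $\Phi=\phi_0^{\otimes\ell}>0$, and these points carry the whole positive part of $\phi_0^{\otimes\ell}$.

Since $\phi_0^{\otimes\ell}$ has total mass zero, it follows that $\Phi(g)=\|\phi_0\|^\ell/2$. By (7), $\|\Phi\|\le2\|\phi_0\|^\ell$. Hence
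$$\frac{\Phi(g)}{2\|\Phi\|}\ge\frac18>\varepsilon,$$
and Lemma 5.1 gives $\kappa(n,s,\varepsilon)\ge\ell d/2$. □ Theorem 1.3

**Proof of Corollary 1.4.** If $\log(s/\varepsilon)=o(n)$, then $m=o(n)$ and $m\log(2n/m)=o(n)$, so Theorem 1.1 gives $\kappa=o(n)$. Otherwise $\log(s/\varepsilon)\ge cn$ for some $c>0$ and infinitely many $n$, and Theorem 1.3 gives $\kappa=\Omega(n)$ for those $n$. □ Corollary 1.4

We close by noting that the condition $N(f)=0$ in Theorem 1.1 cannot be dropped. This is a direct consequence of the following result.

**Theorem 5.2.** (Sherstov [19]) For all constants $\theta>0$ and $c\ge1$ there are DNF formulae $g$ on $v$ variables, of size $v^{O(1)}$, such that every polynomial approximating $g$ pointwise within $1/2-v^{-c}$ has degree $\Omega(v^{1-\theta})$.

**Corollary 5.3.** For all constants $\theta>0$ and $c\ge1$, and all large even $n$, there are two joint distributions with the same exact table of order $\Omega(n^{1-\theta})$ and with the following properties. Under each of them some polynomial-size DNF formula has error $O(n^{-c})$, but no hypothesis has error below $1/2$ under both.

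**Proof.** Let $v=n/2$ and take $g$ from Theorem 5.2. Linear programming duality gives an $\Omega(v^{1-\theta})$-null measure $\Phi$ with $\Phi(g)>(1/2-v^{-c})\|\Phi\|$. The positive part $\mu_1$ and the negative part $\mu_0$ of $2\Phi/\|\Phi\|$ then satisfy $\mu_1(g)-\mu_0(g)>1-2v^{-c}$.

Choose $y$ uniformly. Draw $(u,u')$ from $\mu_y\otimes\mu_{1-y}$ in the first distribution, and from $\mu_{1-y}\otimes\mu_y$ in the second. The two tables agree up to the stated order. The formula $g(u)$ has error less than $v^{-c}$ under the first distribution, and so does $g(u')$ under the second. Each distribution is the other with its labels flipped, so the two errors of any hypothesis sum to 1. □
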